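# Sharp tracking-error asymptotics for a USV with a slightly undersized surge thruster

Claude

*Autonomous unpublished manuscript*

**Abstract.** A worn thruster or an adverse load can leave an uncrewed surface vessel (USV) slightly short of the surge force that its reference demands. This work determines how much accuracy must then be lost. We consider the fully actuated 3-DOF model at constant speed on a straight course, or at a fixed station, with a known constant body-frame disturbance and spare sway and yaw capacity. As the surge deficit $\delta$ tends to zero, the least ultimate pose error is asymptotic to $(\delta/\Gamma)^\alpha$. The exponent is $1$ under asymmetric magnitude bounds and $3/4$ when the rates are also bounded. For the two smooth saturation models of Verma, Kumar and Arya, with the model input bounded in each channel, it is $3/4$ and $2/3$. The lower bound covers every admissible input, and a local feedback that oscillates sway and yaw attains it within any factor greater than one. The constant $\Gamma$ is the value of an extremal problem for periodic functions, which we solve explicitly in two families of cases. Under the ideal bounds, admissible motions with errors of order $\delta$ and $\delta^{3/4}$ also exist for every sufficiently regular reference with uniform margins in the remaining constraints.

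## 1. Introduction

Survey, escort and station-keeping missions require a surface vessel to hold a timed trajectory for long periods. Its thrusters are sized for the expected load, but they wear, and the load may exceed the forecast. Exact tracking is then impossible. The remaining question is how small the error can be kept.

Verma, Kumar and Arya [1], motivated in part by unequal wear, designed tracking controllers for actuators with unequal, asymmetric bounds and with rate limits. They enforced these limits through two smooth input-affine saturation models, adapted from [2, 3]. For a constant disturbance their ultimate error bound is zero, which presupposes that the reference is feasible.

Recent performance-based designs allow the error to grow under saturation. The authors in [4] bound it linearly by the mismatch between the requested and delivered inputs, under sufficient conditions on the saturation levels. Rate limits are included in [5], and degraded actuation is studied in [6]. These works do not determine the least error caused by a given persistent deficit.

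Oscillating some inputs to replace a missing one is a classical idea [7, 8, 9], but those constructions use larger inputs as the tolerance shrinks. The growth of integral control costs along inadmissible paths was determined in [10], and exact constants are known for certain driftless systems [11]. Steady cruise can be non-optimal for aircraft [12], as can certain singular motions of underwater vehicles [13]. Interpolation inequalities link input regularity to quadratic effects in [14]. We draw on these ideas, but we know of no earlier matching error bounds for fixed magnitude and rate limits.

The main contribution is the sharp asymptotic error for a small surge deficit on a straight course or at a fixed station, under a constant disturbance and with spare lateral capacity. The vessel recovers the missing thrust by sculling, that is, by correlated sway and yaw oscillations. Actuator smoothness limits the frequency of these oscillations and thereby sets the exponent. The leading constant does not depend on the damping or on the cruise speed.

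We then evaluate this constant in two families of cases, one of which gives the exact cost of asymmetric bounds. For ideal magnitude and rate limits, we also extend the attainable orders to general smooth references.

Section 2 formulates the problems, and Section 3 solves them. Section 4 evaluates the formulas, and Section 5 concludes.

## 2. Problem Formulation

Let $\eta=(x,y,\psi)$ be the pose, $\nu=(u,v,r)$ the body velocity, and $J(\psi)$ the rotation about the vertical axis. The model of [1] is

$$\dot\eta=J(\psi)\nu,\qquad M\dot\nu+N(\nu)=\tau+b, \tag{1}$$

where $N$ collects the Coriolis and damping forces and $b$ is the body-frame disturbance. A subscript $L$ denotes the sway and yaw components. We have $M=\operatorname{diag}(m_{11},M_L)$, with $m_{11}>0$ and $M_L=\begin{bmatrix}m_{22}&m_{23}\\ m_{23}&m_{33}\end{bmatrix}$ positive definite. The dynamics split as

$$m_{11}\dot u=\tau_1+b_1-d(u)+Q(\nu_L),\qquad M_L\dot\nu_L=\tau_L+b_L-N_L(\nu), \tag{2}$$

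where

$$d(u)=d_1u+d_2|u|u,\quad d_1,d_2\ge0,\qquad Q(v,r)=(m_{22}v+m_{23}r)r.$$

The components of $N_L$ are linear combinations of $v,r,uv,ur,|v|v,|r|r,|v|r$ and $|r|v$. Hence $|N_L|\le C|\nu_L|$ on bounded sets. The quadratic form $Q$ has one positive and one negative eigenvalue.

We consider four actuator classes, each with an *order* $k$. All their parameters are positive, and $n\ge2$ is even.

- **(A) Magnitude bounds, $k=0$.** The input is measurable and $-\tau_{im}\le\tau_i\le\tau_{iM}$.
- **(B) Magnitude and rate bounds, $k=1$.** In addition, $\tau$ is Lipschitz and $|\dot\tau_i|\le\tau_{idM}$.
- **(C) The asymmetric smooth model of [1], $k=1$.** Here $\dot\tau_i=S_i(\tau_i)w_i-\rho_i\tau_i$, where $S_i(z)=1-(z/\tau_{iM})^n$ for $z>0$ and $S_i(z)=1-(z/\tau_{im})^n$ otherwise.
- **(D) The smooth magnitude and rate model of [1], $k=2$.** Here $\tau_{im}=\tau_{iM}$ and
$$\dot\tau_i=S_i(\tau_i)\zeta_i-\rho_i\tau_i,\qquad \dot\zeta_i=[1-(\zeta_i/\zeta_{iM})^n]w_i-\rho_i'\zeta_i.$$

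The saturation theorems of [1] assume a bound on the norm of the model input $w$. We impose a separate bound $|w_i|\le\bar w_i$ in each channel. Each model state starts between its equilibrium values for $w_i=\pm\bar w_i$. These intervals contain zero and are invariant.

Let $I_i$ be the resulting interval for $\tau_i$, with $I_i=[-\tau_{im},\tau_{iM}]$ in (A) and (B). The available surge force is $F=\max I_1$. An *admissible motion* is a solution of (1) on $[0,\infty)$ whose input belongs to the chosen class.

The error $e=\eta-\eta_d$ is measured in any norm satisfying $\|(0,e_2,e_3)\|\le\|e\|$, such as a weighted Euclidean or maximum norm. For $z\in\mathbb R^2$ we write $\|z\|=\|(0,z)\|$.

**Assumption 1.** The reference is $\eta_d=(Ut,0,0)$ with $U\ge0$. The disturbance is constant and known, and $-b_L$ is interior to $I_2\times I_3$. The surge deficit
$$\delta=d(U)-b_1-F$$
lies in $(0,1]$.

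We vary $\delta$ through $b_1$ and keep the other data fixed. The constants $C,c>0$, and those implied by $O(\cdot)$, are independent of time, of $\delta$, and of the tolerance $\varepsilon$ used below.

**Problem 1.** Under Assumption 1, determine the behaviour as $\delta\to0$ of
$$\mathcal E(\delta)=\inf\ \limsup_{t\to\infty}\|e(t)\|,$$
where the infimum is over all admissible motions, from all initial states.

**Problem 2.** For a general reference that exceeds the surge bound by at most $\delta$, construct a uniformly close admissible motion.

## 3. Main Results

Assumption 1 holds in Sections 3.1–3.4. For $0<\varepsilon\le1$ we put

$$p=k+2,\qquad \omega=\varepsilon^{-1/p},\qquad \mu=\varepsilon^2\omega^2=\varepsilon^{2-2/p}. \tag{3}$$

An oscillation of amplitude $\varepsilon$ and frequency $\omega$ has a bounded $p$th derivative, and it makes $Q$ of order $\mu$. Note that $\mu\le\varepsilon\le1/\omega$ and $\varepsilon^2\omega=\mu/\omega$.

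### 3.1. Actuator capacity and periodic profiles

We first describe the four classes in a common form. Let $\tilde\tau_L=\tau_L+b_L$ and $\xi=(\tilde\tau_L,\dots,\tilde\tau_L^{(k-1)})$, with $\xi=0$ if $k=0$.

**Lemma 1.** *For each class there is a compact rectangle $\mathcal R$, containing zero in its interior, with the following properties.*

1. *Every admissible input satisfies $\tau_1\le F$ and $|\tau|+|\tilde\tau_L^{(k)}|\le C$. Moreover, $\tilde\tau_L^{(k)}\in(1+C|\xi|)\mathcal R$ whenever $|\xi|\le c$.*
2. *A signal $\tau\in W^{k,\infty}$ is admissible if*
$$|\xi|\le c,\quad \tilde\tau_L^{(k)}\in(1-C|\xi|)\mathcal R,\quad 0<F-\tau_1\le c,\quad |\tau_1^{(j)}|\le c(F-\tau_1)\ \ (1\le j\le k).$$

*Proof.* For (A), take $\mathcal R=I_2\times I_3+b_L$. For (B), take the rectangle of sway and yaw rate bounds.

In (C) and (D), the states and model inputs are bounded, which gives the uniform bound. Near an equilibrium, $(\tau_i,\dots,\tau_i^{(k-1)})$ are coordinates for the state. The derivative $\tau_i^{(k)}$ is a strictly increasing affine function of $w_i$ with $C^1$ coefficients. Its available values therefore form an interval with Lipschitz endpoints. Let $\mathcal R$ be the product of the two lateral intervals at $\xi=0$.

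The model input that holds $\tau_i$ constant is obtained by composing one or two maps of the form $z\mapsto\rho z/[1-(z/z_M)^n]$. It has a positive derivative and equals $\pm\bar w_i$ at the ends of $I_i$. Hence zero is interior to $\mathcal R$.

For the same reason, the model input that generates the surge signal in part 2 is close to $\bar w_1$ and is at most
$$\bar w_1-c'(F-\tau_1)+C\sum_{j=1}^k|\tau_1^{(j)}|,\qquad c'>0.$$
This is below $\bar w_1$ if $c$ is small. The same estimate keeps $\zeta_1$ in its interval. ∎

A *profile* is a function $g\in W^{p,\infty}([0,\infty);\mathbb R^2)$ such that
$$\|g(s)\|\le1,\qquad M_Lg^{(p)}(s)\in\mathcal R\quad\text{a.e.}$$
With $\langle\cdot\rangle$ denoting the mean over a period, define

$$\Gamma=\sup\{\langle Q(g')\rangle:\ g\text{ is a periodic profile}\}. \tag{4}$$

Let $Z'=AZ+BW$ be the chain of $p$ integrators in $\mathbb R^2$, with state $Z=(Z_0,\dots,Z_{p-1})$. It is observable from $Z_0$. Consequently, on every unit interval, any absolutely continuous $Z$ satisfies

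$$\sup|Z|\le C\big(\sup|Z_0|+\operatorname{ess\,sup}|Z'-AZ|\big). \tag{5}$$

**Lemma 2.** *We have $0<\Gamma<\infty$, and every profile satisfies*
$$\limsup_{T\to\infty}\frac1T\int_0^TQ(g')\,ds\le\Gamma.$$

*Proof.* By (5), the derivatives of profiles are uniformly bounded, so $\Gamma$ is finite. A small sinusoid in a direction where $Q>0$ gives $\Gamma>0$.

Fix $\theta\in(0,1)$. If $0\le\chi\le1$ and the first $p$ derivatives of $\chi$ are small enough, the product rule shows that $\theta\chi g$ is a profile. Choose such a $\chi$ on $[0,T]$ that vanishes near both ends and equals one outside end intervals of fixed length. Extend $\theta\chi g$ periodically. Then
$$\theta^2\int_0^TQ(g')\,ds\le\Gamma T+C_\theta.$$
Divide by $T$, and let $T\to\infty$ and then $\theta\to1$. ∎

### 3.2. A lower bound for all admissible inputs

**Theorem 1.** *Under Assumption 1, there is $\varepsilon_0>0$ such that any admissible motion with $\limsup\|e\|<\varepsilon\le\varepsilon_0$ satisfies*
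$$\delta\le(\Gamma+C\varepsilon^{1/p})\,\varepsilon^{2-2/p}.$$

*Proof.* After a time shift, $\|e\|\le\varepsilon$ for all $t\ge0$.

*Step 1: the velocity is bounded.* Equation (1) gives $|\ddot e|\le C(1+|\dot e|^2)$. Suppose $|\dot e(t)|=V\ge1$. Then $\dot e$ stays within $V/2$ of $\dot e(t)$ for a time $c/V$, during which $e$ moves by at least $c/2$. This is impossible for small $\varepsilon_0$. Hence $|\nu|\le U+1$.

*Step 2: the lateral motion is nearly a profile.* Use the time $s=\omega t$ and the variables

$$Z_0=\frac{(e_2,e_3)}{\varepsilon},\qquad Z_1=\frac{\nu_L}{\varepsilon\omega},\qquad Z_{j+2}=\frac{M_L^{-1}\tilde\tau_L^{(j)}}{\varepsilon\omega^{j+2}}\quad(0\le j<k). \tag{6}$$

We have $\dot e_2=v+O(|e_3|)$, $\dot e_3=r$ and $N_L=O(|\nu_L|)$. Therefore

$$Z'=AZ+BW+G,\qquad W=M_L^{-1}\tilde\tau_L^{(k)},\qquad |G|\le C|Z|/\omega. \tag{7}$$

Both $Z_0$ and $W$ are bounded. For large $\omega$, the term $G$ can be absorbed on the left of (5), so $|Z|\le C$. It follows that $\xi=O(1/\omega)$, and Lemma 1 gives $M_LW\in(1+C/\omega)\mathcal R$.

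Fix $K$ with $A+BK$ Hurwitz, and solve $\tilde Z'=(A+BK)\tilde Z+G$ with $\tilde Z(0)=0$. Then $\tilde Z=O(1/\omega)$, and $Z-\tilde Z$ solves the unperturbed chain with input $W-K\tilde Z$. Thus $(Z_0-\tilde Z_0)/(1+C/\omega)$ is a profile whose derivative is $Z_1+O(1/\omega)$. By Lemma 2,

$$\limsup_{T\to\infty}\frac1T\int_0^TQ(\nu_L)\,dt\le\mu(\Gamma+C/\omega). \tag{8}$$

*Step 3: the surge balance.* Put $\tilde u=u-U$. Since $\nu_L=O(\varepsilon\omega)$ and $d'$ is Lipschitz,

$$\dot e_1=\tilde u+O(\mu/\omega),\qquad m_{11}\dot{\tilde u}\le-\delta-d'(U)\tilde u+C\tilde u^2+Q(\nu_L). \tag{9}$$

Now let $V=\limsup|\tilde u|$. For large $t$, (9) gives $\dot{\tilde u}\le C(V+\varepsilon)$. It also shows that the integral of $\tilde u$ over an interval of length $h\le1$ is $O(\varepsilon)$. Bound $\tilde u(t)$ from above using its mean on $[t-h,t]$, and from below using its mean on $[t,t+h]$. This yields
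$$V\le C\varepsilon/h+Ch(V+\varepsilon).$$
A small fixed $h$ gives $V\le C\varepsilon$.

The long-run means of $\tilde u$ and $\tilde u^2$ are therefore $O(\mu/\omega)$. Averaging the inequality in (9) and using (8) gives $\delta\le\mu(\Gamma+C/\omega)$. ∎

### 3.3. A controller that approaches the bound

The design has a fast loop that follows a profile and a slow loop that regulates the along-track error. The slow loop matters in (C) and (D), where almost no upward rate is available near $F$.

Fix $\theta\in(0,1)$. Choose an eventually periodic function $g$ such that $g/\theta$ is a profile and the periodic part has $\gamma=\langle Q(g')\rangle>0$. Let $Z^g=(g,\dots,g^{(p-1)})$. Determine $\varepsilon$ from $\delta=\theta\gamma\mu$, and define
$$\sigma=\tau_1-F+(1-\theta)\gamma\mu,\qquad X=(e_1,\tilde u,\sigma,\dots,\sigma^{(k-1)}).$$
For $k=0$, this means $X=(e_1,\tilde u)$. Choose a fixed gain $\kappa$ such that $\sigma^{(k)}=\kappa X$ stabilizes the controllable linear system
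$$\dot e_1=\tilde u,\qquad m_{11}\dot{\tilde u}=\sigma-d'(U)\tilde u.$$

**Theorem 2.** *Under Assumption 1, apply the feedback*

$$\tilde\tau_L^{(k)}=M_L\big[g^{(p)}(\omega t)+K(Z-Z^g(\omega t))\big],\qquad \sigma^{(k)}=\kappa X. \tag{10}$$

*If $\delta$ is sufficiently small, $|Z(0)-Z^g(0)|\le1/\omega$ and $|X(0)|\le\mu/\omega$, then the motion is admissible and $\|e(t)\|\le\varepsilon$ for all $t\ge0$. Consequently,*

$$\boxed{\ \mathcal E(\delta)=(1+o(1))\left(\frac{\delta}{\Gamma}\right)^{\frac{k+2}{2k+2}}\quad\text{as }\delta\to0.\ } \tag{11}$$

*Proof.* Consider the maximal interval on which $|Z-Z^g|\le1$ and $|X|\le\mu$. The velocity is bounded there, so (7) holds and
$$(Z-Z^g)'=(A+BK)(Z-Z^g)+O(1/\omega).$$
Hence $Z-Z^g=O(1/\omega)$. Using $\tilde u^2\le\mu/\omega$, we obtain
$$\dot e_1=\tilde u+O(\mu/\omega),\qquad m_{11}\dot{\tilde u}=\sigma-d'(U)\tilde u+\mu\big[Q(g'(\omega t))-\gamma\big]+O(\mu/\omega).$$

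The bracket has a primitive in $t$ of size $O(1/\omega)$. One integration by parts in the variation-of-constants formula gives $X=O(\mu/\omega)$. For small $\delta$, both assumed bounds are strictly improved, so the interval is $[0,\infty)$.

We now have
$$\xi=O(1/\omega),\qquad \tilde\tau_L^{(k)}\in(\theta+C/\omega)\mathcal R,$$
$$F-\tau_1=(1-\theta)\gamma\mu+O(\mu/\omega),\qquad \tau_1^{(j)}=O(\mu/\omega)\quad(1\le j\le k).$$
Lemma 1 shows that the input is admissible. Also, $\|e\|\le\theta\varepsilon+O(\varepsilon/\omega)\le\varepsilon$.

Finally, take $g=\theta^2\chi g_0$, where $g_0$ is nearly optimal in (4) and $\chi$ rises slowly from zero to one. Then $\theta\gamma=\theta^5\langle Q(g_0')\rangle$ can be made arbitrarily close to $\Gamma$. This proves the upper bound in (11), and Theorem 1 supplies the lower bound. ∎

If $\chi$ vanishes near zero, the vessel may start with the reference pose and velocity. In (C) and (D), the law (10) is implemented by solving the affine relation between $\tau_i^{(k)}$ and $w_i$.

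A constant pose error does worse in every class. It gives $r=0$ and $u=U\cos\psi$, so it requires $d(U)-d(U\cos\psi)\ge\delta$. This forces $|\psi|\ge c\sqrt\delta$, and it is impossible when $U=0$.

### 3.4. Explicit constants

We use Ligun's inequality [15] in the following form. Every periodic scalar function $f\in W^{p,\infty}$ satisfies

$$\langle f'^2\rangle\le\Lambda_p\|f\|_\infty^{2-2/p}\|f^{(p)}\|_\infty^{2/p}, \tag{12}$$

with equality for the Euler spline, the zero-mean $p$th periodic integral of a symmetric square wave. Integrating these splines gives
$$\Lambda_2=\tfrac23,\qquad \Lambda_3=\tfrac25\,3^{1/3},\qquad \Lambda_4=\tfrac{17}{315}\left(\tfrac{24}{5}\right)^{3/2}.$$

**Theorem 3.** *(a) Suppose $\mathcal R=-\mathcal R$, and let $z_*$ maximize $Q$ on $M_L^{-1}\mathcal R$. If $z_*/\|z_*\|$ maximizes $Q$ on the lateral unit ball, then*
$$\Gamma=\Lambda_p\,Q(z_*)\,\|z_*\|^{-2+2/p}.$$

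*(b) Consider class (A) with $m_{23}=0$ and lateral unit ball $[-l_1,l_1]\times[-l_2,l_2]$. Write*
$$M_L^{-1}\mathcal R=\prod_{j=1}^2[-a_j^-,a_j^+],\qquad T_j=2\sqrt{l_j\left(1/a_j^++1/a_j^-\right)}.$$
*Then*

$$\Gamma\le\frac{8m_{22}l_1l_2}{T_{\max}^2}\left(1-\frac{T_{\min}}{3T_{\max}}\right), \tag{13}$$

*with equality if $a_1^+/a_1^-=a_2^+/a_2^-$.*

*Proof of (a).* Let $L(z)=Q(z_*,z)/Q(z_*)$, using the symmetric bilinear form of $Q$. The form $Q$ is nonpositive on $\ker L$, so $Q(z)\le Q(z_*)L(z)^2$.

First-order optimality and symmetry give $|L|\le1$ on $M_L^{-1}\mathcal R$, and $|L|\le1/\|z_*\|$ on the unit ball. Apply (12) to $L(g)$. Equality holds for a suitably scaled Euler spline in the direction $z_*$.

*Proof of (b).* Here $Q(g')=m_{22}g_1'g_2'$. We may assume $T_1\ge T_2$. Put
$$\beta=\left(\frac1{a_1^+}+\frac1{a_1^-}\right)^{-1}=\frac{4l_1}{T_1^2},\qquad \Gamma_0=2\beta l_2\left(1-\frac{T_2}{3T_1}\right).$$
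We must show that $\langle g_1'g_2'\rangle\le\Gamma_0$. The argument uses level sets, in the manner of Korneichuk's rearrangements [16].

Call the fastest rest-to-rest passage across $[-l_j,l_j]$ a *stroke*. It lasts $T_j$, and the graph of its speed is a triangle. Wherever $g_2'>0$, the starting and stopping distances give
$$g_2'^2\le\min\{2a_2^+(l_2+g_2),\ 2a_2^-(l_2-g_2)\}.$$
The analogous bound holds in the other direction. Thus $g_2$ never moves faster than a stroke at the same position. Its increment over a time $\ell$ is therefore at most, in absolute value,
$$\Omega(\ell)=2l_2\left[1-(1-\ell/T_2)_+^2\right].$$

Let $I$ be a maximal open interval on which $g_1'\ne0$, and let $f=|g_1'|$ there. Suppose $\Omega(\ell)\le\lambda\ell+\phi(\ell)$, where $\phi\ge0$ is continuous. Put $\Phi(\ell)=\int_0^\ell\phi$, and suppose that $\Phi(\ell)/\ell$ is nondecreasing. We claim that

$$\int_Ig_1'g_2'\le\lambda\int_If+\beta\Phi(|I|). \tag{14}$$

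It suffices to prove this with $f$ replaced by its piecewise linear interpolants, which obey the same slope bounds. Let $P$ range over the components of $\{f>h\}$. The layer-cake formula gives
$$\left|\int_Ifg_2'\right|\le\int_0^\infty\sum_P\Omega(|P|)\,dh\le\lambda\int_If+\int_0^\infty\sum_P\phi(|P|)\,dh.$$
As $h$ increases, each component shrinks at rate at least $1/\beta$. Splitting a component or losing a flat piece cannot increase $\sum_P\Phi(|P|)$, because $\Phi$ is nondecreasing and superadditive. The last integral is thus at most $\beta\Phi(|I|)$, which proves (14).

*Case 1: $|I|\le T_1$.* Take $\lambda=0$ and $\phi=\Omega$. Since $\Omega$ is nondecreasing and $\beta\int_0^{T_1}\Omega=\Gamma_0T_1$, the right side of (14) is at most $\Gamma_0|I|$.

*Case 2: $|I|>T_1$.* Take
$$\lambda=\frac{2l_2T_2}{3T_1^2},\qquad \phi(\ell)=\Omega(\ell)-\lambda\min(\ell,T_1).$$
This function starts at zero, is concave on $[0,T_1]$, and equals $\Gamma_0/\beta$ from $T_1$ onward. It therefore rises to its maximum and afterwards stays at least $\Gamma_0/\beta$.

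Comparison with Case 1 gives $\Phi(\ell)\le\Gamma_0\ell/\beta$ for all $\ell$. Hence $\ell\phi(\ell)\ge\Phi(\ell)$ everywhere, and (14) applies. Finally,
$$\int_If\le2l_1,\qquad \beta\Phi(|I|)=\Gamma_0|I|-2\lambda l_1,$$
so the right side of (14) is again at most $\Gamma_0|I|$.

Summing over a period proves (13). For equality, let $g_1$ make consecutive strokes. During each, let $g_2$ make one stroke in the same direction, reaching its peak speed at the same time, and let it rest otherwise. When the two ratios agree, the speed triangles rise for the same fraction of their durations. Each stroke of $g_1$ then contributes exactly $\beta\int_0^{T_1}\Omega=\Gamma_0T_1$. ∎

### 3.5. General reference trajectories

We now drop Assumption 1 and consider classes (A) and (B). For a trajectory, write $f=M\dot\nu+N(\nu)$, so that the input it requires is $f-b$. The following construction does not depend on $b$.

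**Theorem 4.** *Let $k\in\{0,1\}$ and $\varrho>0$. Let $\eta_d$ be defined for all real $t$, with $\nu_d$ and its first three derivatives bounded. For every sufficiently small $\delta>0$, there is a trajectory $\eta_s$ such that, for $t\ge0$,*
$$\|\eta_s-\eta_d\|\le C\delta^{\frac{k+2}{2k+2}},\qquad -3\delta\le f_{s,1}-f_{d,1}\le-\delta,\qquad |f_{s,L}-f_{d,L}|\le\varrho.$$
*If $k=1$, then also $\|\dot f_{s,i}\|_\infty\le\|\dot f_{d,i}\|_\infty+\varrho$ for each $i$.*

*In particular, suppose $f_d-b$ exceeds the upper surge bound by at most $\delta$ and has margin $\varrho$ to the other five magnitude bounds. In class (B), suppose also that $\|\dot f_{d,i}\|_\infty+\|\dot b_i\|_\infty\le\tau_{idM}-\varrho$. Then $\eta_s$ is an admissible motion.*

*Proof. Step 1: construction.* Fix $z\in\mathbb R^2$ with $Q(z)=2\gamma>0$ and $|M_Lz|\le\varrho/2$. Use (3) with $\gamma\mu=2\delta$. In this proof, $e$ is the offset in the reference body frame:
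$$\eta_s=\eta_d+J(\psi_d)e,\qquad (e_2,e_3)=\varepsilon z\sin\omega t.$$
The kinematic equations become

$$\begin{aligned}
\dot e_1&=u\cos e_3-v\sin e_3-u_d+r_de_2,\\
v&=(v_d+\dot e_2+r_de_1)\sec e_3-u\tan e_3,\qquad r=r_d+\dot e_3.
\end{aligned} \tag{15}$$

Put $X=(e_1,u-u_d)$ and $\sigma=f_{s,1}-f_{d,1}$. While $X=O(\varepsilon)$, we have
$$v-v_d=\dot e_2+r_de_1-u_de_3+O(\varepsilon^2),$$
$$Q(\nu_L-\nu_{d,L})=\gamma\mu(1+\cos2\omega t)+O(\mu/\omega).$$
Substitution in (2) and (15) gives
$$\dot X=A_1(t)X+B_1(\sigma+\gamma\mu+\gamma\mu\cos2\omega t)+\varepsilon\operatorname{Re}\big[(\omega q_1+q_0)\exp(\mathrm i\omega t)\big]+O(\mu/\omega).$$
Here $q_0$ and $q_1$ are fixed complex vector polynomials in $\nu_d$, and
$$A_1=\begin{bmatrix}0&1\\ m_{22}r_d^2/m_{11}&-d'(u_d)/m_{11}\end{bmatrix},\qquad B_1=\begin{bmatrix}0\\1/m_{11}\end{bmatrix}.$$

The first-order oscillating force is too large for the surge thruster to cancel, so we absorb it in the motion. Define
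$$\mathrm iP_0=q_1,\qquad \mathrm iP_1=q_0+A_1P_0-\dot P_0,\qquad q_2=A_1P_1-\dot P_1,$$
$$Y=X-\varepsilon\operatorname{Re}\big[(P_0+P_1/\omega)\exp(\mathrm i\omega t)\big].$$
Choose a bounded Lipschitz row $\kappa(t)$ such that $A_1+B_1\kappa=A_0$ is constant and Hurwitz. Set $\sigma=-\gamma\mu+\kappa Y$ and $Y(0)=0$. As long as $|Y|\le\varepsilon$,

$$\dot Y=A_0Y+B_1\gamma\mu\cos2\omega t+\frac\varepsilon\omega\operatorname{Re}\big[q_2\exp(\mathrm i\omega t)\big]+O(\mu/\omega). \tag{16}$$

The function $q_2$ is bounded and has uniformly bounded variation on unit intervals. The only term that needs checking contains $\frac{d}{dt}|u_d|$, and it has this property because $|u_d|+Ct^2$ is convex. Also, $\varepsilon/\omega\le\mu$ because $p\le3$.

Integration by parts in the solution formula for (16) now gives $Y=O(\mu/\omega)$, and hence $\dot Y=O(\mu)$. For small $\delta$, the solution exists for all time and
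$$e=O(\varepsilon),\qquad \sigma=-2\delta+O(\delta/\omega),\qquad \dot\sigma=O(\delta).$$
This proves the claims about the error and the surge force.

*Step 2: lateral forces.* We have $\dot e_1=O(\varepsilon)$ and $\dot u-\dot u_d=O(\varepsilon\omega)$. Equation (15) and its derivative give, uniformly in time,
$$\nu-\nu_d=o(1),\qquad \dot\nu_L-\dot\nu_{d,L}=-\varepsilon\omega^2z\sin\omega t+o(1).$$
Since $\varepsilon\omega^2\le1$, the lateral magnitude bound follows.

Now let $k=1$. Then $\dot\nu-\dot\nu_d=o(1)$ and $\ddot e_1=o(1)$, and differentiating the surge equation gives $\ddot u=O(1)$. A second differentiation of $v$ and $r$ in (15) yields
$$\ddot\nu_L-\ddot\nu_{d,L}=-z\cos\omega t+o(1).$$

The derivative of $N_L$ is continuous in $(\nu,\dot\nu)$, except for multiples of $r\dot v\operatorname{sgn}v$ and $v\dot r\operatorname{sgn}r$. Let $H(t)$ be the expression for $\dot f_{d,L}(t)$ with the signs of $v_d,r_d$ in these terms replaced by those of $v,r$. Then
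$$\dot f_{s,L}=H-M_Lz\cos\omega t+o(1).$$
It remains to show that $|H_i|\le\|\dot f_{d,i}\|_\infty+o(1)$. This is immediate when the signs agree.

Choose $\vartheta=o(1)$ with $|\nu-\nu_d|\le\vartheta^3$. If the signs of $r$ and $r_d$ differ, then $|r_d|\le\vartheta^3$, and there are two possibilities.

- If $|v_d|\le\vartheta$ or $|\dot r_d|\le\vartheta$, both sign-dependent terms are $O(\vartheta)$.
- Otherwise, $r_d$ has opposite signs at the times $t\pm2\vartheta^2$, while $v_d$ keeps the sign of $v(t)$. Thus $H(t)$ is within $o(1)$ of a convex combination of the values of $\dot f_{d,L}$ at those times.

The argument is the same when the signs of $v$ and $v_d$ differ. This proves the rate bound. The admissibility statement follows by subtracting $b$, once $3\delta\le\varrho$. ∎

Straight courses satisfy the hypotheses of Theorem 4. By Theorem 1, neither exponent can be improved for this class of references.

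## 4. Numerical Examples

The following values are evaluations of the asymptotic formulas, not simulation results.

For the CyberShip II data in [1], $m_{22}=33.8$, $m_{23}=1.0948$ and $m_{33}=1.76$. Take class (B) with sway and yaw rate bounds equal to $4$, in SI units. For $a=M_Lz$,
$$Q(z)=a_1(m_{22}a_2-m_{23}a_1)/\det M_L.$$
This is maximal on $[-4,4]^2$ at $a=(4,4)$, so $z_*\approx(0.0456,\,2.244)$.

Use the norm $\max\{|e_1|,\,(z_{*2}/z_{*1})|e_2|,\,|e_3|\}$, whose cross-track weight is about $49.2$. Since $m_{23}>0$, the form $Q$ is maximal on the lateral unit ball at the corner $z_*/\|z_*\|$. Theorem 3(a) gives
$$\Gamma\approx1.76,\qquad \mathcal E(\delta)\sim0.654\,\delta^{3/4}.$$

To see the effect of asymmetry, take the setting of Theorem 3(b). Fix the total range of each lateral actuator, and place a fraction $q$ of each range above its trim value. Relative to symmetric bounds, (13) multiplies $\Gamma$ by $4q(1-q)$. A $3:1$ asymmetry therefore raises the least error by one third, to leading order.

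## 5. Conclusions

A small persistent surge deficit need not make the tracking error grow without bound. Under Assumption 1, the least error has the sharp asymptotic form (11), with exponent $1$, $3/4$ or $2/3$ according to the actuator order. With bounded model inputs, each stage of smooth saturation thus worsens the order of the attainable error beyond the feasible range. For ideal bounds, the first two orders also suffice for general smooth references with margins in the other constraints.

The controller is local, and its guaranteed set of initial states shrinks with $\delta$. Its frequency grows as $\delta\to0$, so the results describe the stated model rather than unmodelled high-frequency hydrodynamics. Deficits in sway or yaw, and a closed form for $\Gamma$ in an arbitrary norm, are not settled here.
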